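\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\title{Ideal Semidefinite Linearizations of Binary Quadratic Programs with Many Solutions Are Nearly as Large as Complete Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compact linearization uses the constraints of a binary quadratic program to obtain a relaxation that is both small and strong. In this paper, we determine how far any such use of constraints can go, if the relaxation represents all pairwise products and is independent of the objective. For every feasible set $X\subseteq\{0,1\}^n$, each linear or semidefinite extended formulation of the associated convex hull has size at least $|X|\,n^{-O((\log|X|)^{5/6})}$. Listing the solutions gives size $|X|$, so the minimum is $|X|^{1-o(1)}$ whenever $\log|X|$ grows faster than $\log^6n$. The bound already applies to relaxations that are exact after rounding for integer objectives with polynomially bounded coefficients. A second bound shows that exact formulations of polynomial size exist if and only if $|X|$ is polynomial in $n$. For the quadratic assignment polytope of order $\nu$, the minimum size of a semidefinite formulation is $\nu!\,2^{-o(\nu)}$.
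\end{abstract}

\section{Introduction}

We study binary quadratic programs (BQPs) of the form
\begin{align*}
\min\quad & q(x)=q_0+\sum_i q_ix_i+\sum_{i<j}q_{ij}x_ix_j\\
\text{s.t.}\quad & x\in X,
\end{align*}
where $n\ge2$ and $X\subseteq\{0,1\}^n$ is nonempty. The set $X$ may be given by assignment, knapsack or any other constraints. We write $N=|X|$, and $\log$ denotes the binary logarithm.

A linearization replaces each product $x_ix_j$ by a variable $y_{ij}$. With $\hat x=(x,(x_ix_j)_{i<j})$, the strongest convex relaxation one can hope for is
\[
QP(X)=\conv\{\hat x\mid x\in X\}.
\]
For $X=\{0,1\}^n$, this is the Boolean quadric polytope $QP^n$ of \citet{Pad}.

The compact linearization of \citet{Lib} and \citet{Mal} multiplies given linear constraints by variables. Mallach shows that, for certain selection and packing constraints, the resulting relaxation is at least as strong as that of \citet{GW}, although it typically has fewer constraints. Sometimes it is even ideal, that is, equal to $QP(X)$. For example, the single equation $\sum_ix_i=2$ leads to $\sum_{h\ne i}y_{hi}=x_i$ (with $y_{hi}=y_{ih}$) and $y\ge0$, and this system describes the simplex $QP(X)$. It is thus natural to ask which constraints admit a small ideal linearization, and how small it can be.

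We allow much more than multiplying constraints. A \emph{relaxation for $X$ of size $r\ge1$} is a set
\begin{equation}\label{eq:R}
R=\{(x,y)\mid \exists z:\ \mathcal L(x,y,z)=0,\ \mathcal M(x,y,z)\succeq0\}
\end{equation}
that contains $\hat x$ for all $x\in X$. Here $\mathcal L$ and $\mathcal M$ are affine maps with real coefficients, and the values of $\mathcal M$ are symmetric matrices of order $r$. Variables and equations are not counted. A linear program with $r$ inequalities is the case of a diagonal $\mathcal M$. We write $\lb_R(q)$ for the infimum of the linearized objective over $R$.

Writing $(x,y)$ as a convex combination of all $\hat x$ gives an ideal relaxation of size $N$. Our main result, Theorem~\ref{thm:main}, says that every ideal relaxation, for every $X$, has size
\begin{equation}\label{eq:main}
r\ \ge\ N\,n^{-c(\log N)^{5/6}},
\end{equation}
where $c$ is an absolute constant. If $\log N/\log^6n\to\infty$, the right hand side is $N^{1-o(1)}$. The structure of the constraints then affects the minimum size only in lower order terms, and the same holds for the passage from linear to semidefinite programming.

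For~\eqref{eq:main}, it suffices that $R$ be \emph{accurate}. By this we mean that $\lb_R(q)>\min_Xq-1$ for all $q$ with integer coefficients of absolute value at most $n^c$. For smaller feasible sets, Theorem~\ref{thm:small} gives the bound $\Omega(N^{1/8}/n^4)$ for ideal relaxations. All these statements concern one relaxation that contains all products and serves all objectives.

\section{Related Lower Bounds for Formulations of BQPs}

The size of extended formulations was related to factorizations of slack matrices by \citet{Yan} in the linear case, and by \citet{GPT} and \citet{FMPTW} in the semidefinite case. The latter authors proved that linear formulations of $QP^n$ have size $2^{\Omega(n)}$, and \citet{KW} obtained $1.5^n$. \citet{AT} give linear lower bounds $2^{\Omega(\nu)}$ for the quadratic assignment polytope of order $\nu$ and some of its relaxations.

For semidefinite formulations of $QP^n$, \citet{LRS} proved the bound $2^{\Omega(n^{2/13})}$. Much stronger bounds were recently found by \citet{OAI} for perfect matchings, by \citet{KL} for constraint satisfaction problems, and by \citet{PP} for several problems including stable sets. Stable set polytopes of graphs on $n$ vertices are projections of faces of $QP^n$, so the last paper yields $2^{\Omega(n)}$ for $QP^n$. These results concern particular feasible sets and leave at least a constant factor in the exponent open. The bound~\eqref{eq:main} holds for all feasible sets and determines that factor for the large ones.

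Section~\ref{s:test} uses several ideas from this line of work. Splitting a matrix polynomial by its degree on a random set of variables is due to \citet{LRS}. Approximating positive semidefinite factors by squares after applying noise is due to \citet{KL}; we prove the variant that we need. Our test functional is a truncated noise kernel like that of \citet{PP}, see also \citet{BCR}. The underlying set system is the polynomial design of \citet{NW}. The step that reaches arbitrary $X$ and the exponent one is the reduction to a much smaller test problem in Section~\ref{s:hash}. Its second moment estimate resembles the leftover hash lemma with quantum side information \citep{Ren}.

\section{Factorizations and Random Equations}\label{s:hash}

The plan is as follows. A relaxation assigns a positive semidefinite (psd) matrix to each feasible solution. We group the solutions by their image $Ax$ under a random integer matrix with few rows. If $r$ is somewhat smaller than $N$, then the sum of the matrices in any group is dominated by a moderate multiple of a weighted average over the groups around it. Section~\ref{s:test} provides quadratic inequalities in $Ax$ that cannot be derived from matrices with this property.

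We begin with the standard factorization, cf.\ \citet{GPT}.

\begin{lemma}\label{lem:fac}
Let $R$ be a relaxation for $X$ of size $r$. There are psd matrices $V_x$, $x\in X$, of order at most $r+1$ with $\sum_xV_x=I$ and the following property. For every quadratic $q$ with $\lb_R(q)\ge0$, there is a psd matrix $U_q$ with $q(x)=\tr(U_qV_x)$ for all $x\in X$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of feasible $(x,y,z)$ in~\eqref{eq:R}, and let $\zeta_0$ be in its relative interior. The range of $\mathcal M(\zeta_0)$ contains that of $\mathcal M(\zeta)$ for all $\zeta$ in $\mathcal S$, and hence for all $\zeta$ in the affine hull of $\mathcal S$. Let $\mathcal M'$ be the restriction of $\mathcal M$ to this range. Within the affine hull, $\mathcal M'\succeq0$ is a strictly feasible description of $\mathcal S$. By strong duality, the linearization of $q$ equals $\tr(U\mathcal M')+\mu$ there, for some $U\succeq0$ and $\mu\ge0$.

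Choose $\zeta_x\in\mathcal S$ projecting to $\hat x$, and set $V_x=\operatorname{diag}(\mathcal M'(\zeta_x),1)$ and $U_q=\operatorname{diag}(U,\mu)$. Finally, restrict to the range of $S=\sum_xV_x$, and replace these matrices by $S^{-1/2}V_xS^{-1/2}$ and $S^{1/2}U_qS^{1/2}$.
\end{proof}

In particular, there is a psd matrix $U_1$ with $\tr(U_1V_x)=1$ for all $x$. For the rest of this section, $r$ denotes the order of the $V_x$. As their traces sum to $r$, the set
\[
X'=\{x\in X\mid \tr V_x\le 2r/N\}
\]
has at least $N/2$ elements.

\subsection{A Single Equation}

Let $M\ge3$ be an integer and $L=4n^2M$. Let $a\in\Z^n$ have independent entries, each a sum of $2n$ independent uniform elements of $\{0,\dots,M-1\}$. Then $0\le a^Tx<L/2$ for all binary $x$.

We expand functions on $\Z_L=\Z/L\Z$ as $\psi(u)=\frac1L\sum_{-L/2<\xi\le L/2}\hat\psi(\xi)e^{2\pi\mathrm i\xi u/L}$. A real function $\psi$ is called \emph{oscillating} if $|\hat\psi|\le2$ everywhere and $\hat\psi(\xi)=0$ for $|\xi|\le4n^2$. The excluded frequencies form the function
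\[
g(u)=\frac1L\sum_{|\xi|\le4n^2}e^{2\pi\mathrm i\xi u/L},
\]
which we also evaluate at real $u$. Its derivatives satisfy
\begin{equation}\label{eq:g}
|g^{(i)}(u)|\le\frac3M\Big(\frac{2\pi}M\Big)^i\qquad\text{for all } i\ge0.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\psi$ be oscillating, and let $Y_x$, $x\in X'$, be psd matrices with $\sum_xY_x\preceq I$ and $Y_x\preceq\delta I$. Then $Z(t)=\sum_x\psi(t-a^Tx)Y_x$ satisfies
\[
-2I\preceq Z(t)\preceq2I\qquad\text{and}\qquad \E\sum_{t\in\Z_L}Z(t)^2\preceq8\delta I.
\]
\end{lemma}

\begin{proof}
The first claim follows from $|\psi|\le2$. For the second, we may assume $\delta\le1$. The expectation equals $\sum_{x,x'}c_{xx'}Y_xY_{x'}$ with
\[
c_{xx'}=\frac1L\sum_\xi|\hat\psi(\xi)|^2\,\E\,e^{2\pi\mathrm i\xi a^T(x-x')/L}.
\]
If $\hat\psi(\xi)\neq0$, then $\theta=2\pi\xi/L$ satisfies $2\pi/M<|\theta|\le\pi$. At such $\theta$, the characteristic function of a uniform element of $\{0,\dots,M-1\}$ has modulus at most $1/(M|\sin(\theta/2)|)\le1/2$. For $x\ne x'$, some entry of $x-x'$ is $\pm1$, and so $|c_{xx'}|\le4\cdot4^{-n}$. There are at most $4^n$ such pairs, and their sum has spectral norm at most $4\delta^2$. The terms with $x=x'$ sum to at most $4\sum_xY_x^2\preceq4\delta I$.
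\end{proof}

\subsection{Several Equations}

We use the following inequality of \citet{LT}: for psd matrices $C,Z$ and an integer $p\ge1$,
\begin{equation}\label{eq:LT}
\tr\big((C^{1/2}ZC^{1/2})^p\big)\le\tr(C^pZ^p).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $K\ge1$ and $p\ge2$ be integers, $M=80n^2K^3$ and $L=4n^2M$. Suppose that
\begin{equation}\label{eq:room}
2rL^K(4K^3L^2)^p\le N.
\end{equation}
Then there are a matrix $A\in\Z^{K\times n}$ with $Ax\in[0,L/2)^K$ for all binary $x$, and positive weights $w_b(x)$, $b\in\Z_L^K$, $x\in X$, of total sum at most $4N$, such that
\begin{equation}\label{eq:flat}
\sum_{x\in X':\,Ax\equiv b+s}V_x\ \preceq\ e^2N^{1/p}\sum_{x\in X}w_b(x)V_x
\end{equation}
for all $b\in\Z_L^K$ and all $s\in\Z^K$ with $\|s\|_1\le K^2$. Congruences are modulo $L$.
\end{lemma}

\begin{proof}
\emph{The weights.} Let $\kappa_0$ be the probability distribution on $\Z_L$ that is proportional to $e^{-|u|/K^2}$ for $-L/2<u\le L/2$. The mean of $|u|$ is at most its value without truncation, which is $1/\sinh(K^{-2})\le K^2$. Put $\gamma=1/(KL)$ and $\kappa=\kappa_0+\gamma$. Then
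\[
\gamma\le\kappa\le1,\qquad \sum_u\kappa(u)=1+\frac1K,\qquad \kappa(u\pm1)\le e^{1/K^2}\kappa(u).
\]
Let $\mathbf 1_0$ be the indicator function of $0\in\Z_L$, and let $*$ denote convolution on $\Z_L$. The function $\psi=\mathbf 1_0-\kappa_0-(g-g*\kappa_0)$ is oscillating. By~\eqref{eq:g}, we have $|g-g*\kappa_0|\le20K^2/M^2=\gamma$, and therefore
\begin{equation}\label{eq:dom}
\mathbf 1_0\le\kappa+\psi.
\end{equation}
Let the rows $a_1,\dots,a_K$ of $A$ be independent copies of $a$. With $\lambda=L^{-K}$, define
\[
w_b(x)=\lambda+\prod_{k=1}^K\kappa(b_k-a_k^Tx)\ \text{ for }x\in X',\qquad w_b(x)=\lambda\ \text{ otherwise.}
\]
The total weight is at most $N+eN\le4N$. Moreover, $w_{b+s}\le e\,w_b$ if $\|s\|_1\le K^2$. It thus suffices to obtain~\eqref{eq:flat} for $s=0$ with $e$ in place of $e^2$.

\emph{Imposing the equations one at a time.} Fix $b$. For $k=0,\dots,K$, let
\[
G_k=\lambda I+\sum_{x\in X'}\ \prod_{i\le k}\mathbf 1_0(b_i-a_i^Tx)\prod_{i>k}\kappa(b_i-a_i^Tx)\,V_x.
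\]
Then $F=G_0$ equals $\sum_xw_b(x)V_x$, while $G_K$ dominates the left hand side of~\eqref{eq:flat} for $s=0$. For random matrices $G\succeq0$ and $B\succ0$, write
\[
[G]_B=\Big(\E\tr\big((B^{-1/2}GB^{-1/2})^p\big)\Big)^{1/p}.
\]
This quantity is monotone and subadditive in $G$. It does not increase when $B$ increases, because the eigenvalues involved are also those of $G^{1/2}B^{-1}G^{1/2}$.

Fix $k\ge1$. Let $S$ and $F'$ arise from $G_k$ and $F$, respectively, by omitting the factor with index $k$ from each product. Neither depends on $a_k$, and
\begin{equation}\label{eq:frames}
\gamma S\preceq G_{k-1},\qquad \gamma F'\preceq F\preceq F'.
\end{equation}
Write $S=\lambda I+\sum_{x\in X'}\omega_xV_x$ with $0\le\omega_x\le1$, and put $Y_x=\omega_xS^{-1/2}V_xS^{-1/2}$. Conditional on the other rows, Lemma~\ref{lem:noise} applies to $a_k$ with $\delta=2rL^K/N$. Let $Z=(Z(b_k)^2)^{1/2}$. By~\eqref{eq:dom} and that lemma,
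\[
G_k\preceq G_{k-1}+S^{1/2}ZS^{1/2},\qquad \E_{a_k}Z^p\preceq2^{p-2}\,\E_{a_k}Z^2\preceq4^p\delta I.
\]
Apply~\eqref{eq:LT} with $C=S^{1/2}F'^{-1}S^{1/2}$, which does not depend on $a_k$. Taking expectations gives
\[
[S^{1/2}ZS^{1/2}]_{F'}\le4\delta^{1/p}[S]_{F'}.
\]
Together with~\eqref{eq:frames} and~\eqref{eq:room}, this yields
\[
[S^{1/2}ZS^{1/2}]_F\le4\gamma^{-1}\delta^{1/p}[S]_{F'}\le4\gamma^{-2}\delta^{1/p}[G_{k-1}]_F\le\frac1K[G_{k-1}]_F.
\]
Hence $[G_k]_F\le(1+1/K)[G_{k-1}]_F$ for all $k$, and $[G_K]_F\le e\,[F]_F=e\,r^{1/p}$.

Now sum the $p$-th powers over all $b$. For some choice of $A$, the traces of $(F^{-1/2}G_KF^{-1/2})^p$ sum to at most $e^prL^K\le e^pN$. For this choice, $G_K\preceq eN^{1/p}F$ holds for every $b$.
\end{proof}

\section{A Test Problem with Many Coefficients}\label{s:test}

Lemma~\ref{lem:flat} can only afford $K\ll\log N$ equations, while the order of the matrices may still be close to $N$. We therefore need inequalities in $K$ variables that are hard to derive even with matrices of order far above $2^K$. This is possible because a quadratic form in $K$ variables can have many more than $K$ independent coefficients.

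\subsection{Construction}

Let $\ell$ be a sufficiently large real number. Asymptotic notation in this section refers to $\ell\to\infty$. Choose a prime $m\in[\ell^{3/5},2\ell^{3/5}]$ and put
\[
j=\lceil\ell^{1/6}\rceil,\qquad d=4\lceil j\ln^2\ell\rceil,\qquad K=2d(m+1).
\]
Then $2j\le d\le m$ and $K=\ell^{23/30+o(1)}\le\ell^{5/6}$.

We identify the field $\mathbb F_m$ with $\{0,\dots,m-1\}$. Let $\Sigma$ be the set of pairs $\sigma=(f,f')$ of polynomials of degree at most $j$ over $\mathbb F_m$. Each $\sigma$ selects the $d$ positions
\[
P_\sigma=\{(i,f(i),f'(i))\mid 1\le i\le d\}\subseteq\Omega=\{1,\dots,d\}\times\mathbb F_m\times\mathbb F_m.
\]
For uniform $\sigma$, interpolation shows that
\begin{equation}\label{eq:design}
\Pr[S\subseteq P_\sigma]\le m^{-2(j+1)}\qquad\text{for all }S\subseteq\Omega\text{ with }|S|=j+1.
\end{equation}
For $\alpha\in\{-1,1\}^\Omega$, let $\varphi_\alpha(\sigma)=\sum_{\omega\in P_\sigma}\alpha_\omega$. We call $\alpha$ \emph{good} if $\varphi_\alpha(\sigma)\le d/4$ for all $\sigma$. By Hoeffding's inequality, a uniform $\alpha$ satisfies
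\begin{equation}\label{eq:bad}
\Pr[\alpha\text{ is not good}]\le m^{2(j+1)}e^{-d/32}.
\end{equation}

\begin{lemma}\label{lem:enc}
There are nonnegative vectors $s_\sigma\in\Z^K$ with $\|s_\sigma\|_1\le K^2$ and, for each good $\alpha$, a quadratic polynomial $q_\alpha$ such that
\[
q_\alpha\ge1\ \text{ on }\Z^K\qquad\text{and}\qquad q_\alpha(s_\sigma)=d/2-\varphi_\alpha(\sigma)\ \text{ for all }\sigma\in\Sigma.
\]
The coefficients of $q_\alpha$ are integers bounded by a fixed polynomial in $K$.
\end{lemma}

\begin{proof}
Let $J\in\{0,\dots,m-1\}^{d\times d}$ be a matrix whose kernel modulo $m$ consists of the vectors $(f(1),\dots,f(d))$ with $\deg f\le j$. For $u\in\Z^{d\times m}$ and $z\in\Z^d$, let $\bar u_i=\sum_{t=0}^{m-1}t\,u_{it}$ and
\[
\pi_0(u,z)=\sum_{i,t}u_{it}(u_{it}-1)+\sum_i\Big(\sum_tu_{it}-1\Big)^2+\|J\bar u-mz\|_2^2.
\]
This is a nonnegative integer. It vanishes exactly if, for some $f$ of degree at most $j$, each row $i$ of $u$ is the unit vector with index $f(i)$, and $z=J\bar u/m$.

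Write $s=(u,z,u',z')\in\Z^K$ and $\pi(s)=\pi_0(u,z)+\pi_0(u',z')$. The zeros of $\pi$ correspond to the pairs $\sigma$, and we call them $s_\sigma$. They are nonnegative and satisfy $\|s_\sigma\|_1\le2d+2d^2m\le K^2$. Define
\[
q_\alpha(s)=\frac d2-\sum_{(i,t,t')\in\Omega}\alpha_{itt'}\,u_{it}u'_{it'}+2dm^2\,\pi(s).
\]
At $s_\sigma$, this equals $d/2-\varphi_\alpha(\sigma)\ge d/4\ge1$. At all other integer points, $\pi(s)\ge1$. Since $v^2\le2v(v-1)+1$ for every $v$, the bilinear sum is there at most
\[
\frac m2\big(\|u\|_2^2+\|u'\|_2^2\big)\le m\,(\pi(s)+dm)\le2dm^2\pi(s),
\]
and so $q_\alpha(s)\ge d/2$.
\end{proof}

\subsection{Factorizations with Small Traces}

The next lemma limits the order and the traces of a factorization on very different scales, namely $2^\ell$ and $2^j$.

\begin{lemma}\label{lem:test}
Let $\ell$ be sufficiently large, $C=2^j$ and $r\le2^\ell$. Let $h_\sigma\in[0,1]$, $\sigma\in\Sigma$, have mean at least $1/C$. Then there are no psd matrices $H_\sigma\preceq I$ and $U_\alpha$ of order $r$ with $\tr U_\alpha\le C$ and
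\[
\tr(U_\alpha H_\sigma)=h_\sigma\,\big(d/2-\varphi_\alpha(\sigma)\big)\qquad\text{for all }\sigma\in\Sigma\text{ and all good }\alpha.
\]
\end{lemma}

\begin{proof}
Suppose they exist. Put $U(\alpha)=U_\alpha$ for good $\alpha$, and $U(\alpha)=0$ otherwise.

A function $W$ from $\{-1,1\}^\Omega$ to symmetric matrices has an expansion $W=\sum_{S\subseteq\Omega}\hat W(S)\chi_S$ with $\chi_S(\alpha)=\prod_{\omega\in S}\alpha_\omega$. We write $\|W\|^2=\E\tr(W^2)=\sum_S\tr(\hat W(S)^2)$. For $t\ge0$, the noise operator $T_t$ multiplies $\hat W(S)$ by $e^{-t|S|}$. It averages $W$ over independent random sign changes, and thus preserves the psd order. For $\rho\in[0,1]$, define
\[
D_{\sigma,\rho}=\sum_{S\subseteq P_\sigma,\,|S|\le2j}\rho^{|S|}\chi_S,\qquad
\Lambda_\rho(W)=\E_\sigma\E_\alpha\,D_{\sigma,\rho}(\alpha)\tr\big(W(\alpha)H_\sigma\big).
\]
Then $|D_{\sigma,\rho}|\le\Gamma:=(ed/(2j))^{2j}$ and
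\begin{equation}\label{eq:shift}
\Lambda_\rho(T_tW)=\Lambda_{\rho e^{-t}}(W).
\end{equation}
Both $C$ and $\Gamma$ are $\ell^{o(j)}$. We also set
\[
k_0=\lceil\log(C^2\Gamma)\rceil+1,\qquad \theta=\frac1{8k_0},\qquad \tau=\frac\theta{\ln(rC^2\Gamma)}.
\]
Then $\tau\ge\ell^{-7/6-o(1)}$ and $2\tau m^2\ge\ell^{1/30-o(1)}$. For large $\ell$, it follows that
\begin{equation}\label{eq:eta}
\eta:=2\Gamma\,(2\tau m^2)^{-(j+1)/2}\le\frac1{2C^2}.
\end{equation}

\emph{Step 1: The functional is negative on $U$.} For each $\sigma$, we have
\[
\E_\alpha\,D_{\sigma,\rho}(\alpha)\big(d/2-\varphi_\alpha(\sigma)\big)=d/2-\rho d.
\]
Those $\alpha$ that are not good contribute at most $2d\,\Gamma\Pr[\alpha\text{ is not good}]$ in absolute value. By~\eqref{eq:bad} and $d\ge4j\ln^2\ell$, this is at most $1/C$ for large $\ell$. Hence
\begin{equation}\label{eq:neg}
\Lambda_\rho(U)\le-\frac d{4C}+\frac1C\qquad\text{for all }\rho\in[3/4,1].
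\end{equation}

\emph{Step 2: The functional is almost nonnegative on smoothed squares.} Let $Q$ be any symmetric matrix function and $B=T_\tau Q$. We claim that
\begin{equation}\label{eq:sq}
\Lambda_\rho(B^2)\ge-\eta\,\|Q\|^2\qquad\text{for all }\rho\in[0,1].
\end{equation}
For fixed $\sigma$, write $B=B'+B''$, where $B'$ collects the terms with $|S\cap P_\sigma|\le j$. The function $\tr(B'H_\sigma B')$ is nonnegative and has degree at most $2j$ in the variables indexed by $P_\sigma$. Therefore
\[
\E_\alpha\,D_{\sigma,\rho}\tr(B'H_\sigma B')=\E_\alpha\prod_{\omega\in P_\sigma}(1+\rho\alpha_\omega)\,\tr(B'H_\sigma B')\ge0.
\]
We have $BH_\sigma B-B'H_\sigma B'=B''H_\sigma B+B'H_\sigma B''$. Since $0\preceq H_\sigma\preceq I$ and $\|B'\|\le\|B\|\le\|Q\|$, the Cauchy--Schwarz inequality shows that replacing $B'$ by $B$ changes the left hand expectation by at most $2\Gamma\|Q\|\,\|B''\|$. By~\eqref{eq:design},
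\[
\E_\sigma\|B''\|^2\le\sum_Se^{-2\tau|S|}\binom{|S|}{j+1}m^{-2(j+1)}\tr\big(\hat Q(S)^2\big)\le(2\tau m^2)^{-(j+1)}\|Q\|^2,
\]
where we used $e^v\ge v^{j+1}/(j+1)!$ for $v\ge0$. This proves~\eqref{eq:sq}.

\emph{Step 3: Extracting a smoothed square.} Let $0\preceq W(\alpha)\preceq CI$ for all $\alpha$, and let $\mu=\E\tr W\ge1/(C\Gamma)$. We claim that, for some $t\in(0,\theta)$, the pointwise square root $Q=(T_tW)^{1/2}$ satisfies
\begin{equation}\label{eq:half}
\|T_\tau Q\|^2\ge\mu/2.
\end{equation}
Write $W_t=T_tW$ and $\mathcal H(t)=\E\tr(W_t\ln W_t)$, with $0\ln0=0$. Jensen's inequality and $W_t\preceq CI$ give
\[
\mu\ln(\mu/r)\le\mathcal H(t)\le\mu\ln C.
\]
For $t>0$, all matrices $W_t(\alpha)$ have the same range, and we restrict them to it. Then $\mathcal H$ is continuous on $[0,\theta]$ and differentiable on $(0,\theta)$. By the mean value theorem, some $t\in(0,\theta)$ has $-\mathcal H'(t)\le\ln(rC^2\Gamma)/\theta=1/\tau$.

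Let a superscript $\omega$ denote evaluation after changing the sign of $\alpha_\omega$. From $\frac{d}{dt}W_t=\frac12\sum_\omega(W_t^\omega-W_t)$, we get
\begin{align*}
-\mathcal H'(t)&=\frac14\sum_\omega\E\tr\big((W_t-W_t^\omega)(\ln W_t-\ln W_t^\omega)\big)\\
&\ge\sum_\omega\|Q-Q^\omega\|^2=4\sum_S|S|\tr\big(\hat Q(S)^2\big).
\end{align*}
The inequality follows from $(v-v')(\ln v-\ln v')\ge4(\sqrt v-\sqrt{v'})^2$. One sums this over all pairs of eigenvalues of $W_t$ and $W_t^\omega$, weighted by the squared inner products of their unit eigenvectors. Since $\|Q\|^2=\mu$ and $e^{-2\tau|S|}\ge1-2\tau|S|$, it remains to bound the last sum by $\mu/(4\tau)$. The two bounds on $\mathcal H$ differ by $\mu\ln(rC/\mu)\le\mu\ln(rC^2\Gamma)$. The mean value estimate above is thus to be taken per unit of $\mu$, that is, it reads $-\mathcal H'(t)\le\mu/\tau$. This gives the required bound and proves~\eqref{eq:half}.

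Now put
\[
W^+=T_\tau(Q^2)-(T_\tau Q)^2=T_{t+\tau}W-(T_\tau Q)^2.
\]
At each $\alpha$, this is the variance of a random symmetric matrix, so it is psd. Moreover, $W^+\preceq CI$, and $\E\tr W^+\le\mu/2$ by~\eqref{eq:half}.

\emph{Step 4: Iteration.} Start with $W=U$, and replace $W$ by $W^+$ until $\E\tr W<1/(C\Gamma)$. This takes at most $k_0$ steps. The accumulated noise is $t^*\le k_0(\theta+\tau)\le1/4$. With $W$ the final remainder, we obtain
\[
T_{t^*}U=W+\sum_iT_{t_i}\big((T_\tau Q_i)^2\big),\qquad t_i\ge0,\qquad\sum_i\|Q_i\|^2\le2C.
\]
Apply $\Lambda_1$. As $|\Lambda_1(W)|\le\Gamma\,\E\tr W$, relations \eqref{eq:shift}, \eqref{eq:eta} and~\eqref{eq:sq} give
\[
\Lambda_{e^{-t^*}}(U)\ge-\frac1C-2C\eta\ge-\frac2C.
\]
Since $e^{-t^*}\ge3/4$ and $d>12$, this contradicts~\eqref{eq:neg}.
\end{proof}

\section{Size of Strong Relaxations}

\subsection{Large Feasible Sets}

\begin{theorem}\label{thm:main}
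There is an absolute constant $c$ with the following property. Let $n\ge2$, let $X\subseteq\{0,1\}^n$ have $N\ge1$ elements, and let $R$ be a relaxation for $X$ of size
\[
r<N\,n^{-c(\log N)^{5/6}}.
\]
Then there is a quadratic $q$ with integer coefficients of absolute value at most $n^c$ such that $q\ge1$ on all of $\{0,1\}^n$, but $\lb_R(q)<0$. In particular, $R$ is neither ideal nor accurate.
\end{theorem}

\begin{proof}
Let $\ell=\log N\le n$. Since $r\ge1$, the hypothesis gives $\ell^{1/6}>c\log n$. For large $c$, the results of Section~\ref{s:test} thus apply to $\ell$, and $C=2^j\ge n^c$.

Take the matrices $V_x$ from Lemma~\ref{lem:fac}, the number $K$ from Section~\ref{s:test}, and $p=\lceil2\ell^{5/6}\rceil$. We have $K\le\ell^{5/6}\le n$ and $L=320n^4K^3\le n^{16}$. The $V_x$ have order at most $2r$, so the left hand side of~\eqref{eq:room} is at most $r\,n^{129\ell^{5/6}}$. For $c\ge129$, condition~\eqref{eq:room} holds, and the order is in particular at most $2^\ell$. Let $A$ and $w_b$ be given by Lemma~\ref{lem:flat}. The factor in~\eqref{eq:flat} is at most $C_1=e^22^{j/2}$.

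For $b\in\Z_L^K$, let
\[
X_{b,\sigma}=\{x\in X'\mid Ax\equiv b+s_\sigma\},\qquad \bar w_b=\sum_{x\in X}w_b(x).
\]
We have $\sum_b\E_\sigma|X_{b,\sigma}|=|X'|\ge N/2$ and $\sum_b\bar w_b\le4N$. Hence we can fix $b$ with
\begin{equation}\label{eq:pop}
\E_\sigma|X_{b,\sigma}|\ge\bar w_b/8.
\end{equation}
Represent $b$ by an integer vector in $[-K^2,L-K^2)^K$. This box also contains every vector $Ax-s_\sigma$. Consequently, $Ax-b=s_\sigma$ holds over the integers for all $x\in X_{b,\sigma}$.

For good $\alpha$, consider the objective $x\mapsto q_\alpha(Ax-b)$, with $x_i^2$ replaced by $x_i$. By Lemma~\ref{lem:enc}, it is at least one on $\{0,1\}^n$. Its coefficients are integers. As $K$ and $L$ are bounded by fixed polynomials in $n$, the coefficients and the values on $\{0,1\}^n$ have absolute value at most $n^c$ if $c$ is large.

Assume that all these objectives have a nonnegative bound over $R$. Then there are psd matrices $\tilde U_\alpha$ with $\tr(\tilde U_\alpha V_x)=q_\alpha(Ax-b)$ on $X$. With $F=\sum_xw_b(x)V_x\succ0$, define
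\[
U_\alpha=\frac{F^{1/2}\tilde U_\alpha F^{1/2}}{\bar w_b},\qquad
H_\sigma=\frac1{C_1}\sum_{x\in X_{b,\sigma}}F^{-1/2}V_xF^{-1/2},\qquad
h_\sigma=\frac{|X_{b,\sigma}|}{C_1\bar w_b}.
\]
By~\eqref{eq:flat}, we have $H_\sigma\preceq I$. Taking the inner product of~\eqref{eq:flat} with $U_1$ gives $h_\sigma\le1$. By~\eqref{eq:pop}, the mean of $h_\sigma$ is at least $1/(8C_1)\ge1/C$. The trace of $U_\alpha$ is a weighted average of the values $q_\alpha(Ax-b)$, so it is at most $n^c\le C$. Finally,
\[
\tr(U_\alpha H_\sigma)=h_\sigma\,q_\alpha(s_\sigma)=h_\sigma\big(d/2-\varphi_\alpha(\sigma)\big).
\]
This contradicts Lemma~\ref{lem:test}.
\end{proof}

The violated inequality is valid even for the unconstrained polytope $QP^n$. This allows us to apply the theorem separately to the parts of a disjunction, such as the leaves of a branching tree that is fixed before the objective is known.

\begin{corollary}\label{cor:union}
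Let $R_1,\dots,R_t$ be sets of the form~\eqref{eq:R} with sizes $r_1,\dots,r_t$. If their union contains all $\hat x$, $x\in X$, and is accurate for $X$, then
\[
r_1+\dots+r_t\ge N\,n^{-c(\log N)^{5/6}}.
\]
In particular, suppose that a formulation of size $r$ still contains all $\hat x$ and is accurate once $k$ of its variables are required to be binary. Then
\[
k+\log r\ge\log N-c(\log N)^{5/6}\log n.
\]
\end{corollary}

\begin{proof}
Let $X_i=\{x\in X\mid\hat x\in R_i\}$. If $q\ge1$ on $\{0,1\}^n$ and $q$ has integer coefficients of absolute value at most $n^c$, accuracy gives $\lb_{R_i}(q)>0$. Theorem~\ref{thm:main}, applied to each nonempty $X_i$, then yields $r_i\ge|X_i|\,n^{-c(\log N)^{5/6}}$. Summing proves the first claim. For the second, fix the binary variables in all $2^k$ ways.
\end{proof}

\subsection{Feasible Sets of Any Cardinality}

Theorem~\ref{thm:main} is void if $\log N\le(c\log n)^6$. For this range, we give a weaker bound from Lemma~\ref{lem:noise} alone. It uses the valid inequalities $(a^Tx-t)(a^Tx-t-1)\ge0$ with integer $a$ and $t$, see \citet{BH}. As in the knapsack bound of \citet{Gri}, they are violated by interpolating between two integer values of $a^Tx$.

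\begin{theorem}\label{thm:small}
Every relaxation for $X$ that is contained in $QP^n$ has size $\Omega(N^{1/8}/n^4)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Let $r$ be the order of the matrices in Lemma~\ref{lem:fac}. Put $M=c_0rn^3$ for a large integer constant $c_0$, as well as $L=4n^2M$ and $\varepsilon=4r/\sqrt N$. If $\varepsilon L^3>10^{-3}$, then $r^4n^{15}=\Omega(\sqrt N)$ and we are done. So assume $\varepsilon L^3\le10^{-3}$.

Apply Lemma~\ref{lem:noise} with $\psi=\mathbf 1_0-g$, $Y_x=V_x$ and $\delta=2r/N$. Taking traces, we find $a$ with $\sum_t\tr(Z(t)^2)\le\varepsilon^2$. For an integer $t\in[0,L)$, let $h(t)$ be the number of $x\in X'$ with $a^Tx=t$, and let $H(t)$ be the sum of their matrices $V_x$. For real $u$, define
\[
P(u)=2\varepsilon I+\sum_{x\in X'}g(u-a^Tx)V_x.
\]
Since $P(t)=2\varepsilon I+H(t)-Z(t)$, we have
\begin{equation}\label{eq:P}
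H(t)+\varepsilon I\preceq P(t)\preceq H(t)+3\varepsilon I.
\end{equation}
So $\det P$ is a nonzero trigonometric polynomial of degree at most $4n^2r$. It has at most $8n^2r$ zeros in $[0,L)$.

As $\tr U_1=N$, relations \eqref{eq:P} and~\eqref{eq:g} give $h(t)\le(2\varepsilon+3/M)N\le4N/M$. Since $\sum_th(t)\ge N/2$, at least $M/16>8n^2r$ values $t$ satisfy $h(t)\ge N/(4L)$. All of them lie in $[0,L/2)$. For one of them, $\det P$ has no zero in $(t+1,t+2)$, and hence $P(t+3/2)\succ0$.

The function $q(x)=(a^Tx-t-1)(a^Tx-t-2)$ takes values in $[0,L^2]$ on $\{0,1\}^n$. So $U_q$ exists and $\tr U_q\le NL^2$. Let $f(u)=\tr(U_qP(u))$. By \eqref{eq:P} and~\eqref{eq:g},
\begin{gather*}
f(t)\ge2h(t),\qquad f(t+1),\,f(t+2)\le3\varepsilon NL^2,\qquad f(t+3)\ge0,\\
|f^{(4)}|\le3(2\pi)^4NL^2/M^5.
\end{gather*}
Cubic interpolation at $t,\dots,t+3$ now gives
\begin{align*}
0\le f(t+3/2)&\le\frac{-f(t)+9f(t+1)+9f(t+2)-f(t+3)}{16}+\sup|f^{(4)}|\\
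&\le\frac NL\Big(-\frac1{32}+4\varepsilon L^3+3(2\pi)^4\frac{L^3}{M^5}\Big).
\end{align*}
As $L^3/M^5\le64/c_0^2$, the right hand side is negative for large $c_0$, a contradiction.
\end{proof}

Together with the formulation of size $N$, this yields the following characterization.

\begin{corollary}\label{cor:poly}
A family of feasible sets $X\subseteq\{0,1\}^n$ has ideal relaxations of size polynomial in $n$ if and only if $|X|$ is polynomial in $n$.
\end{corollary}

\section{Applications}

We return to three constraint systems treated by \citet{Mal}.

\subsection{Quadratic Assignment Problem}

For permutation matrices of order $\nu$, we have $n=\nu^2$ and $N=\nu!$. By Theorem~\ref{thm:main}, the minimum size $r$ of a linear or semidefinite formulation of the quadratic assignment polytope satisfies
\[
\nu!\;2^{-O(\nu^{5/6}\log^2\nu)}\le r\le\nu!\,.
\]
The same holds for relaxations that are merely accurate, where the objectives are general quadratic functions of the assignment variables.

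By Corollary~\ref{cor:union}, an accurate mixed-binary semidefinite formulation of polynomial size needs at least $\log\nu!-o(\nu)$ binary variables. Conversely, $\lceil\log\nu!\rceil$ suffice. A circuit of polynomial size with AND and NOT gates maps the bit strings of this length onto the permutation matrices. Its gates and the products can be modelled by continuous variables and the Glover--Woolsey inequalities.

\subsection{Selection Equations}

Let $X$ be defined by $\sum_{i=1}^nx_i=\beta$ with an integer $1\le\beta\le n/2$. Mallach's results on relaxation strength cover $\beta=1$ and $\beta=2$. Here $N=\binom n\beta\ge2^\beta$. By Corollary~\ref{cor:poly}, ideal relaxations of polynomial size exist exactly if $\beta$ is bounded. If $\beta/\log^6n\to\infty$, their minimum size is $\binom n\beta^{1-o(1)}$.

\subsection{Symmetric Quadratic Traveling Salesman Problem}

Let $X$ be the set of tours on $\nu$ cities. If the products of all pairs of edges are represented, the minimum size of an ideal relaxation is $\nu!\,2^{-o(\nu)}$.

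The model of \citet{FH} only contains products of adjacent edges. Fix a start city and consider the dynamic program whose states record the visited cities, the first edge and the last edge. Its flow formulation projects onto the convex hull of that model and has size $O(2^\nu\nu^4)$. So the assumption that all products are represented cannot be dropped.

\begin{remark}
If a model contains all products within an index set $J\subseteq\{1,\dots,n\}$, our bounds apply to it with $X$ replaced by its projection onto $J$.
\end{remark}

\section{Conclusion}

We have bounded the size of objective-independent relaxations that represent all products of a binary quadratic program. Whatever the constraints are, an ideal linear or semidefinite relaxation of polynomial size exists only if there are polynomially many solutions. Once $\log|X|$ grows faster than $\log^6n$, the minimum size is $|X|^{1-o(1)}$. We do not know whether this exponent also holds for all smaller feasible sets of superpolynomial cardinality. For large feasible sets, a substantially smaller formulation has to omit products, depend on the objective, or accept a gap in its bounds.

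\medskip\noindent\emph{Correction.} In Step~3 of the proof of Lemma~\ref{lem:test}, the first statement of the mean value estimate lacks a factor $\mu$. It should read $-\mathcal H'(t)\le\mu\ln(rC^2\Gamma)/\theta=\mu/\tau$. This is the form derived and used later in that step, and no result is affected.

\end{document}
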